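# Approximation error of Fourier neural networks under composition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies the approximation of compositions $g(f)$ by two-layer networks with $n$ neurons. Here $g$ is a fixed continuous function, and $f$ is a function of $d\ge2$ variables whose Fourier transform has total mass at most $C$. The squared error is taken in the worst case over $f$ and over input distributions. We determine it within a factor of 2 for cosine networks, and within a factor of $4d$ for Silvescu networks with $n\ge d$. The lower bound allows arbitrary locally bounded activations and unrestricted weights. The rate $O(1/n)$ turns out to hold if and only if $g$ is an absolutely convergent power series on $[-C,C]$. For $g=\tanh$ and fixed $C>\pi/2$, the exact order is $(\log n/n)^{\theta}$, where $\theta=\frac4\pi\arctan\frac{\pi}{2C}$. For the ReLU, root mean squared error $\varepsilon$ takes $\exp((\pi\beta_*/4+o(1))C/\varepsilon)$ neurons, where $\beta_*$ is Bernstein's constant.

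**KEYWORDS**

approximation error, composition, Fourier, lower bounds, neural networks

## 1 | INTRODUCTION

Error bounds for neural networks are usually proven for one class of functions and then carried to further targets by closure properties. Zhumekenov, Takhanov, Castro and Assylbekov [1], following Barron [2], took this route for the Fourier neural network (FNN) of Silvescu [3]. They consider the class $\Gamma_C$ of functions whose Fourier transform has total mass at most $C$, and they bound the squared error by $4^{d-1}C^2/n$ for every input distribution on a bounded set. They then observe that the bound extends to $g(f)$ if $g(z)=\sum\beta_kz^k$ has radius of convergence greater than $C$, with $\sum|\beta_k|C^k$ in place of $C$.

This condition looks wasteful. It excludes $\tanh f$ once $C\ge\pi/2$, on account of complex poles that the real values of $f$ never approach. We show that it is nevertheless necessary, apart from the boundary case, and we find the rate that replaces $1/n$ when it fails. No change of the network's activation improves that rate.

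Section 3 reduces the problem, up to a factor of 2, to an extremal problem for polynomials. Section 4 treats this problem for analytic functions, the hyperbolic tangent, the ReLU and the Lipschitz class. Section 5 shows that the rate $1/n$ is lost even for uniformly distributed inputs.

## 2 | OVERVIEW

### 2.1 | General model

Throughout, $d\ge2$ and $B=[0,1]^d$. A *neuron* is a function of one of the forms

$$x\mapsto\psi(w\cdot x),\qquad x\mapsto v\prod_{j=1}^d\cos(w_jx_j+b_j).\tag{1}$$

Here $\psi:\mathbb R\to\mathbb R$ is any locally bounded Borel function, and it may differ from neuron to neuron. All parameters are real and unrestricted.

Let $\mathcal N_n$ consist of sums of a constant and at most $n$ neurons. The subclass $\mathcal N_n^{\cos}$ uses only neurons $v\cos(w\cdot x+b)$, and $\mathcal N_n^{\rm Silv}$ uses only the second form in (1). All the architectures reviewed in Reference [1] are covered, if a unit of Liu's network is counted as two neurons.

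### 2.2 | Existing results

Composition is an old subject in harmonic analysis. By the Wiener–Lévy theorem, analytic functions preserve the absolute convergence of Fourier series. Converses were proven by Helson, Kahane, Katznelson and Rudin [4] and by Rudin [5], and Nikolski [6] studied the failure of uniform norm bounds. Lee et al. [7] showed that composition can make Barron's constant exponentially large. These results concern norms of Fourier transforms, and a large norm does not by itself force a wide network.

Lower bounds on width come from work on depth separation [8–11]. In particular, Zhu and Ren [11] obtain bounds exponential in $d$ against arbitrary sums of ridge functions on a cube. They also find the logarithm of the worst-case ReLU width, up to constant factors, for Lipschitz functions under product distributions. These lower bounds concern specially designed targets or a whole smoothness class.

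Upper bounds can be obtained by replacing the outer function with a polynomial [9]. Polynomials with controlled coefficients were constructed for sigmoids in Reference [12] and for the ReLU in Reference [13]. Combined with random sampling, the latter give width $\exp(O(C/\varepsilon))$ in our setting. We know of no earlier matching bounds for a general outer function, nor of the sharp exponents and constants found below.

### 2.3 | Discussion

Our upper bound is the sampling argument of Maurey, Jones and Barron [2]. It is passed to Silvescu FNN by a $d$-term identity of the kind studied by Mohlenkamp and Monzón [14].

The main contribution is the converse. We encode independent coin tosses in the phases of many fast waves, so that $f$ is close to the unknown bias of the coin. In the high-frequency limit, each neuron supplies only one parity of the tosses, whatever its activation. Averaging the network over the tosses then gives a polynomial in the bias which is close to $g$ and has small coefficients.

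Several ingredients are borrowed. Independent frequencies and Riesz products are classical in the study of Fourier algebras. That a ridge neuron occupies one line of frequencies is the starting point of Reference [8], and annihilating ridge sums by differential operators is standard [15]. A duality between bias and variance, followed by complex analysis, was used for population recovery by Polyanskiy, Suresh and Wu [16].

## 3 | MAIN RESULTS

### 3.1 | Proposition

Let $\Gamma_C$ be the class of real functions $f(x)=\int e^{iw\cdot x}\widetilde F(dw)$, where the complex measure $\widetilde F$ has total variation at most $C$. Replacing $g$ by $h(y)=g(Cy)$ reduces everything to $C=1$.

We allow several inner functions. For a continuous $h:[-1,1]^q\to\mathbb R$, define

$$E_n(h)=\sup_{f_1,\dots,f_q\in\Gamma_1}\ \sup_\mu\ \inf_{P\in\mathcal N_n}\int_B|h(f_1,\dots,f_q)-P|^2\,d\mu,$$

where $\mu$ ranges over probability measures on $B$. Define $E_n^{\cos}$ and $E_n^{\rm Silv}$ in the same way.

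For a real polynomial or power series $p=\sum p_\alpha y^\alpha$, put $[p]=\sum_{\alpha\ne0}|p_\alpha|$. Let $\|\cdot\|$ be the supremum norm, and set

$$\delta_n(h)=\inf_p\max\left\{\|h-p\|,\ \frac{[p]}{\sqrt n}\right\}.$$

Infima over $p$ are taken over real polynomials. By truncation, they do not change if power series with $[p]<\infty$ are admitted.

**Theorem 1.** *For every continuous $h:[-1,1]^q\to\mathbb R$, every $d\ge2$ and every $n\ge1$,*

$$\delta_n(h)^2\le E_n(h)\le E_n^{\cos}(h)\le\inf_p\left\{\|h-p\|^2+\frac{[p]^2}{n}\right\}\le2\delta_n(h)^2.\tag{2}$$

*If $n\ge d$, then also*

$$E_n(h)\le E_n^{\rm Silv}(h)\le E^{\cos}_{\lfloor n/d\rfloor}(h)\le4d\,\delta_n(h)^2.\tag{3}$$

*The lower bound in (2) remains true if the $f_i$ are required to be positive definite Schwartz functions and $\mu$ is required to have a smooth positive density.*

### 3.2 | Proof

We need four lemmas. The first gives the upper bounds.

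**Lemma 1.** *For every polynomial $p$, we have $E_n^{\cos}(h)\le\|h-p\|^2+[p]^2/n$. Moreover, $\mathcal N_n^{\cos}\subset\mathcal N^{\rm Silv}_{dn}$.*

*Proof* Total variation is submultiplicative under convolution. Therefore

$$p(f_1,\dots,f_q)(x)=p_0+V\,\mathbb E\cos(w\cdot x+b)$$

for some $0\le V\le[p]$ and some random pair $(w,b)$. Replace the expectation by the mean of $n$ independent samples. At each $x$, the resulting network estimates $h(f_1,\dots,f_q)$ with bias at most $\|h-p\|$ and variance at most $V^2/n$. Integration against $\mu$ proves the first claim.

The second claim follows from

$$\cos(t_1+\dots+t_d)=\frac{2^{d-1}}d\sum_{k=0}^{d-1}(-1)^k\prod_{j=1}^d\cos\Big(t_j+\frac{\pi k}d\Big).$$

To check this, expand the cosines into exponentials. A term with $r$ minus signs receives the factor $\sum_ke^{-2\pi ikr/d}$, which is $d$ for $r\in\{0,d\}$ and zero otherwise. ■

The next lemma uses only the norm of the whole network. This is why no restriction on weights is needed.

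**Lemma 2.** *Let $P_L\in\mathcal N_n$, $L=1,2,\dots$, be bounded in $L_2(B)$. There are unit vectors $(a_k,b_k)\in\mathbb R^2$, $1\le k\le n$, and a subsequence along which*

$$\int_BP_L(x)e^{iL\xi\cdot x}dx\to0\qquad\text{whenever}\quad\prod_{k=1}^n(a_k\xi_1^2-b_k\xi_2^2)\ne0.$$

*Proof* Both kinds of neurons in (1) are annihilated, as distributions, by $w_2^2\partial_1^2-w_1^2\partial_2^2$. If $w_1=w_2=0$, they are annihilated by $\partial_1^2$. Hence $D_LP_L=0$ for an operator

$$D_L=\prod_{k=1}^n(a_{kL}\partial_1^2-b_{kL}\partial_2^2)$$

with unit vectors $(a_{kL},b_{kL})$. Pass to a subsequence on which these vectors converge, and call the limits $(a_k,b_k)$. For $\varphi\in C_c^\infty((0,1)^d)$, the Leibniz rule gives

$$0=(-L^2)^{-n}\int P_L\,D_L(\varphi e^{iL\xi\cdot x})\,dx=\prod_{k=1}^n(a_{kL}\xi_1^2-b_{kL}\xi_2^2)\int P_L\varphi e^{iL\xi\cdot x}dx+O(1/L).$$

For the stated $\xi$, the last integral therefore tends to zero. It remains to let $\varphi\to1$ in $L_2(B)$. ■

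Fix $m\ge1$ and put $M=qm$. Split a vector $s\in[-1,1]^M$ into $q$ blocks of length $m$, and let $\bar s\in[-1,1]^q$ be the vector of block averages.

**Lemma 3.** *For every probability distribution $\omega$ on $\{-1,1\}^M$,*

$$E_n(h)\ge\inf_Q\sum_s\omega(s)\,|h(\bar s)-Q(s)|^2,$$

*where $Q$ ranges over real multilinear polynomials with at most $n$ nonconstant monomials.*

*Proof* We first construct the targets. Choose $\lambda_1,\dots,\lambda_M\in\mathbb R^d$ whose $Md$ coordinates are algebraically independent over $\mathbb Q$. Put

$$\Theta_L(x)=(L\lambda_l\cdot x)_{l\le M},\qquad\xi(\kappa)=\sum_l\kappa_l\lambda_l\quad(\kappa\in\mathbb Z^M).$$

Let $dt$ be the uniform probability measure on $\mathbb T^M=(\mathbb R/2\pi\mathbb Z)^M$. For continuous $u$,

$$\int_Bu(\Theta_L(x))\,dx\to\int_{\mathbb T^M}u\,dt.\tag{4}$$

Indeed, this holds for characters because $\xi(\kappa)\ne0$ for $\kappa\ne0$, and it extends by uniform approximation.

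Let $\Psi(t)=h(\overline{\cos t})$, with the cosine applied to each coordinate. Then $\Psi\circ\Theta_L=h(f_1,\dots,f_q)$, where each $f_i$ is an average of $m$ functions $\cos(L\lambda_l\cdot x)$. In particular, $f_i\in\Gamma_1$.

Next we construct the measures. Fix $0<r<1$, and for $s\in\{-1,1\}^M$ consider the product of Poisson kernels

$$\rho_s(t)=\prod_{l=1}^M\frac{1-r^2}{1-2rs_l\cos t_l+r^2}=\sum_{\kappa\in\mathbb Z^M}r^{\|\kappa\|_1}s^\kappa e^{i\kappa\cdot t}.$$

Let $\mu_L$ have density proportional to $\sum_s\omega(s)\rho_s\circ\Theta_L$. By (4), the normalizing constant tends to 1.

Choose $P_L\in\mathcal N_n$ with $\int|\Psi\circ\Theta_L-P_L|^2d\mu_L\le E_n(h)+1/L$. The densities are bounded below uniformly in $L$, so $P_L$ is bounded in $L_2(B)$. Apply Lemma 2, and pass to a further subsequence on which all the limits

$$c_\kappa=\lim_L\int_BP_Le^{iL\xi(\kappa)\cdot x}dx$$

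exist.

Suppose that $\kappa,\kappa'\neq0$ and that $\xi(\kappa),\xi(\kappa')$ are zeros of the same factor $a_k\xi_1^2-b_k\xi_2^2$. Then $\xi_1(\kappa)\xi_2(\kappa')=\pm\xi_2(\kappa)\xi_1(\kappa')$. Algebraic independence gives $\kappa_l\kappa'_j=\pm\kappa_j\kappa'_l$ for all $j,l$, with a common sign, so $\kappa$ and $\kappa'$ are proportional. Thus there are integer vectors $\kappa^{(1)},\dots,\kappa^{(n)}$ such that

$$c_\kappa=0\quad\text{outside}\quad\mathbb Z\kappa^{(1)}\cup\dots\cup\mathbb Z\kappa^{(n)}.\tag{5}$$

By dominated convergence,

$$Q(s):=\lim_L\int_BP_L\cdot(\rho_s\circ\Theta_L)\,dx=\sum_\kappa c_\kappa r^{\|\kappa\|_1}s^\kappa.$$

On sign vectors, $s^{j\kappa}$ equals $1$ for even $j$ and $s^\kappa$ for odd $j$. By (5), the real function $Q$ therefore has at most $n$ nonconstant monomials.

Apply the Cauchy–Schwarz inequality with each weight $\rho_s\circ\Theta_L$, and pass to the limit using (4). This gives

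$$E_n(h)\ge\sum_s\omega(s)\Big|\int\Psi\rho_s\,dt-Q(s)\Big|^2.$$

As $r\to1$, we have $\int\Psi\rho_s\,dt\to h(\bar s)$. The distance to a fixed set in $L_2(\omega)$ is continuous, so the lemma follows. ■

**Lemma 4.** *Let $0<\delta<\delta_n(h)$. There are $\tau\in[0,1]$ and a positive measure $\nu_0$ of mass $1-\tau$ on $[-1,1]^q$ such that every polynomial $p$ satisfies*

$$\int|h-p|\,d\nu_0+\tau\frac{[p]}{\sqrt n}\ge\delta.$$

*Proof* The set $U=\{u+p:\|u\|<\delta,\ [p]\le\delta\sqrt n\}$ is open and convex in $C([-1,1]^q)$, and it does not contain $h$. By the Hahn–Banach theorem, there is a nonzero signed measure $\sigma$ with $\int h\,d\sigma\ge\sup_{v\in U}\int v\,d\sigma$.

Since $U$ contains all constants, $\int d\sigma=0$. The supremum then equals $\delta(\|\sigma\|_{TV}+\tau)$, where $\tau=\sqrt n\sup_{\alpha\ne0}|\int y^\alpha d\sigma|$. Normalize $\sigma$ so that $\|\sigma\|_{TV}+\tau=1$, and take $\nu_0=|\sigma|$. The claim follows from $\delta\le\int(h-p)\,d\sigma+\int p\,d\sigma$. ■

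*Proof of Theorem 1.* The upper bounds follow from Lemma 1. In (3) we also use that $n\delta_n^2$ is nondecreasing and that $\lfloor n/d\rfloor\ge n/(2d)$.

For the lower bound, take $0<\delta<\delta_n(h)$. Let $\nu$ be the measure $\nu_0$ of Lemma 4 plus an atom of mass $\tau$ at the origin. Draw $y$ from $\nu$. Given $y$, draw independent signs $s_1,\dots,s_M$, where those in block $i$ have mean $y_i$. Write $\mathbb E_y$ for the conditional expectation, and let $\omega$ be the unconditional law of $s$.

Let $Q=\sum_AQ_A\prod_{l\in A}s_l$ have at most $n$ nonconstant monomials. Put

$$p(y)=\mathbb E_yQ,\qquad e(y)=\big(\mathbb E_y|Q-h(y)|^2\big)^{1/2}.$$

Clearly $e(y)\ge|h(y)-p(y)|$. Each monomial in $s$ has a monomial in $y$ as its mean, and at $y=0$ the monomials in $s$ are orthonormal. Hence $p$ is a polynomial, and

$$[p]\le\sum_{A\ne\emptyset}|Q_A|\le\sqrt n\Big(\sum_{A\ne\emptyset}Q_A^2\Big)^{1/2}\le\sqrt n\,e(0).$$

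Lemma 4 now gives $(\int e^2d\nu)^{1/2}\ge\int e\,d\nu\ge\delta$. By Lemma 3 and the triangle inequality,

$$\sqrt{E_n(h)}\ge\delta-\sup_y\big(\mathbb E_y|h(\bar s)-h(y)|^2\big)^{1/2}.$$

The last term vanishes as $m\to\infty$, because $h$ is uniformly continuous and $\mathbb E_y|\bar s-y|^2\le q/m$. Letting $\delta\to\delta_n(h)$ proves (2).

Only averages of cosines and smooth positive densities were used. Multiplying each $f_i$ by $e^{-\eta|x|^2}$ gives a positive definite Schwartz function in $\Gamma_1$. As $\eta\to0$, the targets converge uniformly on $B$, which proves the last assertion. ■

## 4 | OUTER FUNCTIONS

Limits below are taken as $n\to\infty$ with $d$ fixed. The letter $c$ denotes positive constants that may depend on the fixed data. The notation $\asymp$ means equality up to such constants.

### 4.1 | Functions with absolutely convergent Taylor series

**Theorem 2.** *Let $h$ be continuous on $[-1,1]^q$. If $h$ is the sum of a power series with $[h]<\infty$, then $nE_n(h)$ and $nE_n^{\cos}(h)$ tend to $[h]^2$. Otherwise $nE_n(h)\to\infty$.*

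*Proof* In the first case, (2) gives $nE_n^{\cos}(h)\le[h]^2$.

Conversely, suppose that the monotone limit $A=\lim\sqrt n\,\delta_n(h)$ is finite. Choose polynomials $p^{(n)}\to h$ uniformly with $[p^{(n)}]\le A+1/n$. A subsequence converges coefficientwise to a series $p$, and $[p]\le A$ by Fatou's lemma. Dominated convergence gives $p=h$ in the open cube, and continuity gives it on the closed cube. Thus $[h]\le A$. Both claims now follow from $E_n\ge\delta_n^2$. ■

For $h(y)=g(Cy)$, the limit is $(\sum_{k\ge1}|\beta_k|C^k)^2$. So the composition constant of Reference [1] is exact once the constant term is removed. For each of our three classes of networks, the rate $O(1/n)$ holds precisely when $g$ is an absolutely convergent power series on $[-C,C]$.

### 4.2 | Analytic functions

From now on $q=1$. For $H:\mathbb R\to\mathbb R$, let $A_T(H)$ be its uniform distance from the real entire functions of exponential type at most $T$. We use four classical facts [17, 18].

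**(F1)** If $G$ has type at most $T$ and $|G|\le1$ on $\mathbb R$, then $|G(u)|\le e^{T|\operatorname{Im}u|}$ and $|G'(u)|\le Te^{T|\operatorname{Im}u|}$.

**(F2)** If $H$ extends holomorphically to the strip $|\operatorname{Im}u|<b$ with $|H|\le1$, then $A_T(H)\le c_be^{-bT}$. Conversely, a bounded $H$ with $A_T(H)=O(e^{-bT})$ extends holomorphically to this strip.

**(F3)** If $H$ is 1-Lipschitz, then $A_T(H)\le\pi/(2T)$. If $H'$ is Lipschitz, then $A_T(H)=O(T^{-2})$.

**(F4)** $A_T(|u|)=\beta_*/T$, where $\beta_*=0.28016\ldots$ is Bernstein's constant (see Reference [19] for its value).

The function $\tanh$ maps the strip $|\operatorname{Im}u|<\pi/4$ conformally onto the unit disc. The next two lemmas use this map to connect $\delta_n$ with $A_T$.

**Lemma 5.** *There is an absolute constant $c$ such that*

$$A_T(h\circ\tanh)\le\delta_n(h)\big(1+c\sqrt n\,e^{-\pi T/4}\big).$$

*Proof* For a polynomial $p$, the function $p\circ\tanh-p_0$ is bounded by $[p]$ in the strip. By (F2), $A_T(h\circ\tanh)\le\|h-p\|+c[p]e^{-\pi T/4}$. ■

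**Lemma 6.** *Let $G$ be as in (F1), with $T\ge1$. The Taylor coefficients of $W(z)=(1-z^2)G(\operatorname{artanh}z)$ satisfy $\sum_k|W_k|\le8\sqrt T\,e^{\pi T/4}$.*

*Proof* By (F1), $|W|\le2e^{\pi T/4}$ and $|W'|\le3Te^{\pi T/4}$ in the disc. The Cauchy–Schwarz inequality gives

$$\sum_{k\le T}|W_k|+\sum_{k>T}|W_k|\le\sqrt{2T}\Big(\sum|W_k|^2\Big)^{1/2}+\sqrt{2/T}\Big(\sum k^2|W_k|^2\Big)^{1/2},$$

and Parseval's identity completes the proof. ■

Define $T_n$ by

$$\sqrt{T_n}\,e^{\pi T_n/4}=\sqrt n,\qquad\text{so that}\quad T_n\sim\tfrac2\pi\log n.\tag{6}$$

For $0<\theta\le1$, let $\Lambda_\theta=\{\tanh u:|\operatorname{Im}u|<\theta\pi/4\}$. This is the lens bounded by the circular arcs from $-1$ to $1$ through $\pm i\tan(\theta\pi/4)$. In particular, $\Lambda_1$ is the unit disc.

**Theorem 3.** *Let $h$ be nonconstant and real analytic on the closed interval $[-1,1]$. Let $\theta\in(0,1]$ be the largest number such that $h$ extends holomorphically to $\Lambda_\theta$. Then*

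$$\limsup_{n\to\infty}\frac{\log E_n(h)}{\log n}=-\theta,$$

*and the same holds for $E_n^{\cos}$ and $E_n^{\rm Silv}$.*

*Proof* Take $0<\theta'<\theta$ and put $b=\theta'\pi/4$. Let $\ell$ be the affine function that agrees with $h$ at $\pm1$. The function $h_0=(h-\ell)/(1-z^2)$ is holomorphic in $\Lambda_\theta$ and near $\pm1$, so it is bounded in $\Lambda_{\theta'}$.

By (F2), there are $G_j$ of type at most $j$ with $\|h_0\circ\tanh-G_j\|\le ce^{-bj}$, where $G_0=0$. Put $T=\lceil T_n\rceil$ and

$$p=\ell+(1-z^2)G_T(\operatorname{artanh}z).$$

Then $\|h-p\|\le ce^{-bT}$. Lemma 6, applied to each difference $G_j-G_{j-1}$, gives

$$[p]\le c+c\sum_{j=1}^T\sqrt j\,e^{(\pi/4-b)j}\le c\sqrt n\,e^{-bT}.$$

Hence $\delta_n(h)^2\le c(T_n/n)^{\theta'}$, and the upper limit is at most $-\theta$.

Suppose now that $\delta_n(h)^2=O(n^{-\gamma})$ for some $\gamma>\theta$. Since $h$ is nonconstant, Theorem 2 forces $\gamma\le1$. Lemma 5 with $n=\lceil e^{\pi T/2}\rceil$ gives $A_T(h\circ\tanh)=O(e^{-\gamma\pi T/4})$. By (F2), $h$ extends to $\Lambda_\gamma$, a contradiction. ■

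### 4.3 | Examples

#### 4.3.1 | Hyperbolic tangent

For the standard sigmoids we can find the exact order, including the logarithms.

**Theorem 4.** *Fix $C>0$ and let $h(y)=\tanh(Cy)$. Each of $E_n(h)$, $E_n^{\cos}(h)$ and $E_n^{\rm Silv}(h)$ has exact order*

$$\begin{cases}1/n,&C<\pi/2,\\[2pt] (\log n)^2/n,&C=\pi/2,\\[2pt] (\log n/n)^{\theta},\quad\theta=\frac4\pi\arctan\frac\pi{2C},&C>\pi/2.\end{cases}$$

For instance, $C=5$ gives $\theta\approx0.39$. The logistic function equals $\frac12+\frac12\tanh(y/2)$, so its transition occurs at $C=\pi$.

*Proof* The first case is Theorem 2, with $[h]=\tan C$.

Otherwise put $a=\pi/(2C)\le1$. The poles of $h$ are $\pm ia,\pm3ia,\dots$, each simple with residue $1/C$. Write

$$h=\frac2CR+h_1,\qquad R(z)=\frac z{z^2+a^2},$$

so that the poles of $h_1$ start at $\pm3ia$. If $a<1$, Theorem 3 gives $\delta_n(h_1)^2=O(n^{-\gamma})$ for some $\gamma>\theta$. If $a=1$, then $\delta_n(h_1)^2=O(1/n)$. Since $\delta_n$ is a seminorm, it suffices to show that $\delta_n(R)^2$ has the stated order.

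*Upper bound for $a<1$.* Put $T=T_n$ and $b=\arctan a=\theta\pi/4$, so that $e^{-2bT}=(T_n/n)^\theta$. The function $W(z)=(1-z^2)\cos(T\operatorname{artanh}z)$ satisfies $W(\pm ia)=(1+a^2)\cosh(bT)$. Therefore

$$p=R\cdot\Big(1-\frac W{W(ia)}\Big)$$

is holomorphic in the disc, and $\|R-p\|\le ce^{-bT}$. In the annulus $a<|z|<1$, the Laurent series $R=\sum_{j\ge0}(-a^2)^jz^{-2j-1}$ has absolutely summable coefficients. Multiplying the series and using Lemma 6 and (6), we get $[p]\le c\sqrt n\,e^{-bT}$. Thus $\delta_n(R)\le ce^{-bT}$.

*Lower bound for $a<1$.* With the same $T$, consider the functional

$$I(v)=\int_{-1}^1v(y)(1+y^2)e^{iT\operatorname{artanh}y}\,dy.$$

The exponential is bounded in the upper half-disc and continuous on its closure except at $\pm1$. We may therefore move the contour to the upper semicircle, where $\operatorname{artanh}e^{i\phi}=\frac12\log\cot\frac\phi2+\frac{i\pi}4$. For $v=R$, the residue at $ia$ gives

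$$I(R)=\pi i(1-a^2)e^{-bT}+O(e^{-\pi T/4}).\tag{7}$$

For $v=y^k$ with $k\ge0$, we obtain

$$|I(y^k)|=2e^{-\pi T/4}\Big|\int_0^\pi\cos\phi\;e^{i\Phi(\phi)}d\phi\Big|,\qquad\Phi=(k+2)\phi+\frac T2\log\cot\frac\phi2.$$

Here $\Phi''=T\cos\phi/(2\sin^2\phi)$ does not depend on $k$. Van der Corput's lemma [20, Ch. VIII] states that $|\int_Je^{i\Phi}|\le8\lambda^{-1/2}$ if $|\Phi''|\ge\lambda$ on an interval $J$. Apply it with $\lambda=Ts/2$ on the two intervals where $|\cos\phi|>s$, and integrate over $s\in(0,1)$. Uniformly in $k$, this yields

$$|I(y^k)|\le cT^{-1/2}e^{-\pi T/4}=c/\sqrt n.$$

Since $R(0)=0$, every polynomial satisfies $|p_0|\le\|R-p\|$. Hence $|I(R)|\le c\|R-p\|+c[p]/\sqrt n$. Together with (7), this gives $\delta_n(R)\ge ce^{-bT}$ for large $n$.

*The case $a=1$.* The polynomial $p=\frac y2\sum_{j=0}^{N-1}\big(\frac{1-y^2}2\big)^j$ has $[p]\le N/2$ and $\|R-p\|\le2^{-N}$. Taking $N=\lceil\log_2n\rceil$ gives $\delta_n(R)\le c\log n/\sqrt n$.

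Conversely, $\delta_n(R)>0$ for large $n$ by Theorem 2. Choose $p$ with $\max\{\|R-p\|,[p]/\sqrt n\}\le2\delta_n(R)$. The polynomial $v=(1+z^2)p-z$ is $O(n^{-1/2}\log n)$ on $[-1,1]$ and $O(\log n)$ in the disc. The three lines theorem, applied to $v\circ\tanh$ in each half of the strip, gives $|v|\le cn^{-1/4}\log n$ on $\Lambda_{1/2}$.

This lens contains the disc $|z|\le1/3$. By Cauchy's estimates, the Taylor coefficients satisfy $|p_k-R_k|\le c3^kn^{-1/4}\log n$, which tends to zero uniformly for $k\le\frac15\log n$. Since $|R_k|=1$ for odd $k$, we get $[p]\ge c\log n$. Thus $\delta_n(R)\asymp\log n/\sqrt n$. ■

#### 4.3.2 | ReLU and Lipschitz functions

**Theorem 5.** *For fixed $C>0$,*

$$\sqrt{E_n(\max\{Cy,0\})}\sim\frac{\pi\beta_*}4\cdot\frac C{\log n},\qquad\sup_{\operatorname{Lip}(h)\le C}\sqrt{E_n(h)}\sim\frac{\pi^2}4\cdot\frac C{\log n}.$$

*The same holds for $E_n^{\cos}$ and $E_n^{\rm Silv}$.*

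Thus the least width that guarantees root mean squared error $\varepsilon\to0$ for $\max\{f,0\}$, for all $f\in\Gamma_C$ and all $\mu$, is $\exp((0.2200\ldots+o(1))C/\varepsilon)$.

*Proof* By homogeneity, take $C=1$. Subtracting a constant, assume $h(0)=0$. Fix $0<\eta<1$, and put $H=h\circ\tanh$ and $T_\pm=\frac{2\pm\eta}\pi\log n$. We claim that, uniformly over 1-Lipschitz $h$,

$$(1-o(1))A_{T_+}(H)\le\sqrt{E_n(h)}\le\sqrt{E_n^{\cos}(h)}\le A_{T_-}(H)+O(\log^{-2}n).\tag{8}$$

The first inequality follows from Lemma 5 and Theorem 1. For the last, put $T=T_-$ and choose $G$ of type at most $T$ with $\|H-G\|\le A_T(H)+T^{-2}$. Let $p(z)=G(\operatorname{artanh}rz)$, where $r=1-T^{-2}$. Then $\|h-p\|\le A_T(H)+2T^{-2}$. By (F1) and Cauchy's estimates, $|p_k|\le cr^ke^{\pi T/4}$, so $[p]\le cT^2n^{1/2-\eta/4}$. Now (2) proves (8).

For the ReLU, $H-|u|/2$ has a Lipschitz derivative. By (F3) and (F4), $A_T(H)=\beta_*/(2T)+O(T^{-2})$. Insert this in (8) and let $\eta\to0$.

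For the Lipschitz class, the upper bound follows from (8) and (F3). For the lower bound, let $\varphi(u)=\arcsin(\sin u)$ and $0<\gamma<1$. We first note that $A_\gamma(\varphi)\ge\pi/2$. Indeed, average the translates of an approximant by multiples of $2\pi$, and take a locally uniform limit using (F1). The error does not increase, and the limit is $2\pi$-periodic of type less than 1, hence constant.

Now take the 1-Lipschitz function $h_T(y)=\varphi(Ty)/T$. By rescaling,

$$T\,A_{\gamma T}(h_T\circ\tanh)=A_\gamma\big(\varphi(T\tanh(\cdot/T))\big).$$

The functions on the right are uniformly bounded and converge pointwise to $\varphi$ as $T\to\infty$. Their near-best approximants form a normal family by (F1), so the lower limit of the right side is at least $\pi/2$. Use (8) with $\gamma T=T_+$, and let $\gamma\to1$ and $\eta\to0$.

The statements for Silvescu FNN follow from (3), since $\log\lfloor n/d\rfloor\sim\log n$. ■

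## 5 | UNIFORM INPUTS

Like the theorem of Reference [1], the preceding results allow every input distribution. The loss of the rate $1/n$ does not depend on this freedom. Let $E_n^{\rm unif}(h)$ be defined as $E_n(h)$, with $\mu$ fixed to be Lebesgue measure on $B$.

**Theorem 6.** *(a) If $h\in C^\infty[-1,1]$, then*

$$\limsup_{n\to\infty}nE_n^{\rm unif}(h)\ge\frac18\sup_{k\ge1}\Big(\frac{h^{(k)}(0)}{k!}\Big)^2.$$

*In particular, the rate $O(1/n)$ fails if the Taylor series of $h$ at 0 has radius less than 1.*

*(b) If $h(y)=\tanh(Cy)$ with $C>\pi/2$, there is $\eta=\eta(C)>0$ such that $E_n^{\rm unif}(h)\ge n^{-1+\eta}$ for all large $n$.*

*Proof* Repeat the construction in Lemma 3 with $q=1$ and Lebesgue measure in place of $\mu_L$. By (4), the functions $e^{iL\xi(\kappa)\cdot x}$ are orthonormal in the limit. Bessel's inequality gives

$$E_n^{\rm unif}(h)\ge\sum_\kappa\Big|\int\Psi e^{i\kappa\cdot t}dt-c_\kappa\Big|^2.$$

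For $1\le k\le m$, put $N=2^{k-1}\binom mk$. There are $2N$ vectors $\kappa\in\{0,\pm1\}^m$ with $k$ nonzero entries. For each of them the integral equals $\gamma_{k,m}=\int\Psi\cos t_1\cdots\cos t_k\,dt$. By (5), at most $2n$ of them have $c_\kappa\ne0$. Therefore

$$E_n^{\rm unif}(h)\ge N\gamma_{k,m}^2\qquad\text{for }n\le N/2.\tag{9}$$

(a) Fix $k$ and let $m\to\infty$. Integration by parts and the law of large numbers give

$$\gamma_{k,m}=m^{-k}\int h^{(k)}(\overline{\cos t})\prod_{l\le k}\sin^2t_l\,dt=\frac{h^{(k)}(0)+o(1)}{(2m)^k}.$$

Since $N\sim(2m)^k/(2\cdot k!)$, the claim follows from (9) with $n=\lfloor N/2\rfloor$.

(b) Let $a=\pi/(2C)<1$. We have $C\tanh(Cy)=\int_0^\infty\sin(vy)/\sinh(av)\,dv$. For odd $k$, it follows that

$$C|\gamma_{k,m}|=\Big|\int_0^\infty\frac{J_1(v/m)^kJ_0(v/m)^{m-k}}{\sinh(av)}\,dv\Big|,$$

where $J_0$ and $J_1$ are Bessel functions. Take $m=Kk$ with a fixed integer $K\ge\max\{2,1/a\}$, and let $k\to\infty$.

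The integrand is positive for $0<v\le2m$, and the remaining range contributes $O(e^{-2aKk})$. On $[k/a,k/a+1]$, the integrand equals $(X_K+o(1))^k$. Also $N=(Y_K+o(1))^k$. Here

$$X_K=e^{-1}J_1\Big(\frac1{aK}\Big)J_0\Big(\frac1{aK}\Big)^{K-1},\qquad Y_K=\frac{2K^K}{(K-1)^{K-1}}.$$

As $K\to\infty$, we have $X_K\sim1/(2eaK)$ and $Y_K\sim2eK$. We may therefore fix $K$ with $X_K>e^{-2aK}$ and $X_KY_K>1$. Then $N|\gamma_{k,m}|\ge N^\eta$ for some $\eta>0$ and all large odd $k$.

By (9), $E_n^{\rm unif}(h)\ge N^{-1+2\eta}$ for $n\le N/2$. Successive values of $N$ have bounded ratio, so the claim holds for all large $n$. ■

## 6 | CONCLUSION

For $d\ge2$, the worst-case error for a composition is governed by one quantity, which balances the accuracy of a polynomial against the sum of its coefficients. Sampling cosines from a suitable polynomial in $f$ is optimal, within a factor of 2, among all two-layer networks built from the neurons (1). The composition rule of Reference [1] cannot be extended at the rate $1/n$ beyond absolutely convergent series. For analytic outer functions, the best exponent is read off from the complex singularities.

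Our lower bounds concern the whole class $\Gamma_C$. The hard inner function depends on $n$ and has large frequencies, which the class permits. Outside Section 5, the input distribution depends on $n$ as well. We have not determined how large the frequencies must be, the exact exponent for uniform inputs, or the best dependence on $d$ in (3).
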